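\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Extremal properties of max-autoregressive moving average processes from two pathwise inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-autoregressive moving average (Max-ARMA) processes describe series, such as river flows, in which abrupt rises are followed by gradual recessions. D'Arcy and Tawn gave formulae for the extremal index and the lagged coefficients of asymptotic dependence of these processes. We give short, self-contained proofs of both formulae for all orders and all stationary parameter values. The autoregressive terms can never set a record, so the running maximum of the process is trapped, apart from its starting values, between two running maxima of scaled innovations. This gives its limit law at once. A second inequality of the same kind gives the marginal distribution and the dependence coefficients together. The proofs use only finite maxima, and need no moving maxima representation, mixing condition or conditioning on large innovations.
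\end{abstract}

{\it Keywords: extremal index, extreme value theory, Max-ARMA processes, pathwise bounds, tail dependence.}

\section{Introduction}\label{sec:intro}

A river in flood tends to rise quickly and recede slowly, so its extreme flows arrive in clusters. The Max-ARMA$(p,q)$ processes of \citet{davis1989} reproduce this pattern by taking each value to be the largest of several discounted past values and weighted recent shocks. \citet{darcy2024} fit such a model to the River Thames by matching two summaries of clustering: the extremal index $\theta$ and the coefficient of asymptotic dependence $\chi_\kappa$ at lag $\kappa$. Their main theoretical results, Propositions~2 and~3 of that paper, are formulae for these summaries, extending the first-order results of \citet{robinson2000} and \citet{ferreira2011}. Our aim is to prove the two formulae as simply as possible.

\citet{darcy2024} obtain $\theta$ by factorising the distribution of the block maximum, using conditioning to handle the dependence between the process and its innovations. For $\chi_\kappa$, they partition according to the time of a single large innovation and add up asymptotic approximations over infinitely many such times.

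The shortest earlier route that we know combines results on moving maxima. It starts from the representation of the stationary solution as an infinite moving maximum, $X_t=\sup_{\tau\ge0}\gamma_\tau Z_{t-\tau}$ \citep{davis1989}. For moving maxima, the extremal index is studied by \citet{weissman1995} and, in greater generality, by \citet{segers2006} and \citet{meinguet2012}, whilst $\chi_\kappa$ is given by \citet[Section~3.4]{mikosch2014}. Written out in full, this route to $\theta$ establishes the representation, expresses the law of the block maximum as an infinite product, proves that
\begin{equation}\label{eq:windows}
\frac1n\sum_{s\le n}\ \max_{1\le t\le n}\gamma_{t-s}\rightarrow\max_{\tau\ge0}\gamma_\tau\quad\text{as }n\to\infty,
\end{equation}
where $\gamma_\tau=0$ for $\tau<0$, and evaluates the right-hand side.

We replace these four steps by one two-sided inequality, expression~\eqref{eq:block}, which is read directly from the recursion. The exact law of the block maximum is never calculated. For the margins and $\chi_\kappa$ the saving is smaller: a second inequality, expression~\eqref{eq:single}, takes the place of the representation theorem, and the remaining algebra is the standard calculation for a max-stable pair.

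Both inequalities build on familiar ideas. That autoregressive terms drop out of a running maximum is classical for the Max-ARMA$(1,0)$ process, see \citet[Chapter~10]{beirlant2004} and \citet[Appendix~C]{northrop2015}, and \citet{darcy2024} use this fact within their factorisation. Iterating the recursion is the idea behind the representation of \citet{davis1989}. The simplification here comes from bounding everything before time $1$ by one finite random variable, whose distribution and dependence on the innovations then play no part.

Section~\ref{sec:model} sets out the model and its margins, and Section~\ref{sec:measures} states the two formulae. The proofs are collected in Section~\ref{sec:proofs}; none of them relies on a cited result. Section~\ref{sec:discussion} discusses their scope.

\section{Model definition and marginal distribution}\label{sec:model}

Let $\{Z_t:t\in\mathbb Z\}$ be independent and identically distributed (IID) Fr\'echet$(\gamma)$ variables, i.e., $\Pr(Z_t\le u)=\exp(-\gamma/u)$ for $u>0$, where $\gamma>0$. For constants $c_1,\ldots,c_n\ge0$, independence gives
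\begin{equation}\label{eq:frechet}
\Pr\Big(\max_{1\le s\le n}c_sZ_s\le u\Big)=\exp\Big(-\frac{\gamma}{u}\sum_{s=1}^nc_s\Big).
\end{equation}
For $p\ge1$ and $q\ge0$, a Max-ARMA$(p,q)$ process is a real-valued solution of
\begin{equation}\label{eq:model}
X_t=\max\{\alpha_1X_{t-1},\ldots,\alpha_pX_{t-p},\beta_0Z_t,\ldots,\beta_qZ_{t-q}\},\qquad t\in\mathbb Z,
\end{equation}
where all coefficients are non-negative, $\alpha_p,\beta_q>0$ and $\beta_0=1$. In particular $X_t\ge Z_t>0$. We write $\beta_M=\max\{\beta_0,\ldots,\beta_q\}\ge1$, and impose no identifiability constraints.

Throughout, $\{X_t\}$ is strictly stationary. This forces every $\alpha_i<1$. Indeed, if $\alpha_i\ge1$ then $X_{ki}\ge\max\{Z_i,Z_{2i},\ldots,Z_{ki}\}$, so $\Pr(X_0\le u)\le\exp(-k\gamma/u)$ for all $k\ge1$ and $u>0$, which is impossible for finite $X_0$. Hence $\rho:=(\max_i\alpha_i)^{1/p}$ lies in $(0,1)$, and $\alpha_i\le\rho^i$ for $i=1,\ldots,p$.

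For $\tau\ge0$, let $\gamma_\tau$ be the largest product of coefficients with total lag $\tau$,
\begin{equation}\label{eq:weights}
\gamma_\tau=\max\{\alpha_{i_1}\cdots\alpha_{i_k}\beta_j:\ k\ge0,\ i_1+\cdots+i_k+j=\tau\},
\end{equation}
where $i_1,\ldots,i_k\in\{1,\ldots,p\}$ and $j\in\{0,\ldots,q\}$, and set $\gamma_\tau=0$ for $\tau<0$. These are the weights of \citet{darcy2024}, who collect repeated factors into powers and list only the lags with $\alpha_i>0$. We have $\gamma_0=1$ and
\begin{equation}\label{eq:decay}
\gamma_\tau\le\beta_M\rho^{\tau-q},
\end{equation}
so the weights are summable. The following result, proved in Section~\ref{sec:proof1}, includes the marginal distribution found by \citet{davis1989}.

\begin{proposition}\label{prop:pair}
For a stationary Max-ARMA$(p,q)$ process, any integer $\kappa\ge0$ and any $u>0$,
\begin{equation}\label{eq:pair}
\Pr(X_0\le u,\,X_\kappa\le u)=\exp\Big(-\frac{\gamma}{u}\sum_{\delta=-\kappa}^{\infty}\max\{\gamma_\delta,\gamma_{\delta+\kappa}\}\Big).
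\end{equation}
\end{proposition}

Taking $\kappa=0$ shows that the margins are unit Fr\'echet exactly when
\begin{equation}\label{eq:gamma}
\gamma=\Big(\sum_{\tau=0}^\infty\gamma_\tau\Big)^{-1}.
\end{equation}
As in \citet{darcy2024}, we adopt this scaling from now on. For the Max-ARMA$(1,0)$ process, $\gamma_\tau=\alpha_1^\tau$ for $\tau\ge0$, so $\gamma=1-\alpha_1$.

\section{Extremal measures}\label{sec:measures}

\subsection{Extremal index}

Let $M_n=\max\{X_1,\ldots,X_n\}$. For IID unit Fr\'echet variables, $\Pr(M_n\le nx)=\exp(-1/x)$. A stationary sequence with the same margins has extremal index $\theta$ if $\Pr(M_n\le nx)\to\exp(-\theta/x)$ for all $x>0$ as $n\to\infty$ \citep{leadbetter1983}. We prove the following in Section~\ref{sec:proof2}.

\begin{proposition}[\citealp{darcy2024}]\label{prop:theta}
Every stationary Max-ARMA$(p,q)$ process with $\gamma$ given by expression~\eqref{eq:gamma} has extremal index
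\[
\theta=\gamma\max\{\beta_0,\ldots,\beta_q\}.
\]
\end{proposition}

For the Max-ARMA$(1,0)$ process this is the value $1-\alpha_1$ of \citet{robinson2000}. The extremal index is often introduced under the long-range condition $D(u_n)$ of \citet{leadbetter1983}. None of the propositions needs this condition, but we verify it in Section~\ref{sec:proofD} for completeness.

\begin{remark}\label{rmk:D}
Let $A=\{X_s\le u\text{ for all }s\in I\}$ and $B=\{X_t\le u\text{ for all }t\in K\}$. Then $\Pr(A\cap B)-\Pr(A)\Pr(B)\to0$ as $u\to\infty$, uniformly over finite sets with $\max I<\min K$. So $D(u_n)$ holds whenever $u_n\to\infty$.
\end{remark}

\subsection{Coefficient of asymptotic dependence}

Pairwise extremal dependence at lag $\kappa\in\mathbb Z$ is measured by
\[
\chi_\kappa=\lim_{u\to\infty}\Pr(X_\kappa>u\mid X_0>u),
\]
see \citet{coles1999}. We prove the following in Section~\ref{sec:proof3}.

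\begin{proposition}[\citealp{darcy2024}]\label{prop:chi}
For every stationary Max-ARMA$(p,q)$ process with $\gamma$ given by expression~\eqref{eq:gamma}, and every integer $\kappa\ge0$,
\[
\chi_{-\kappa}=\chi_\kappa=\gamma\sum_{\delta=0}^\infty\min\{\gamma_\delta,\gamma_{\delta+\kappa}\}.
\]
\end{proposition}

For the Max-ARMA$(1,0)$ process the series is geometric and gives the known value $\chi_\kappa=\alpha_1^\kappa$.

\section{Proofs}\label{sec:proofs}

From time $1$ onwards, recursion~\eqref{eq:model} uses only $p+q$ earlier values. We bound them all by
\[
R=\beta_M\max\{X_{1-p},\ldots,X_0,Z_{1-q},\ldots,Z_0\},
\]
with no innovations in the list when $q=0$. The proofs of the propositions need nothing about the law of $R$ except that $R$ is finite.

\subsection{Proof of Proposition~\ref{prop:pair}}\label{sec:proof1}

\begin{proof}
For $t\ge1$, let $Y_t=\max_{1\le s\le t}\gamma_{t-s}Z_s$. We claim that
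\begin{equation}\label{eq:single}
Y_t\le X_t\le\max\{Y_t,\rho^{t-q}R\}.
\end{equation}
Starting from $X_t$, substitute recursion~\eqref{eq:model} for each $X_s$ with $s\ge1$ until none remains. The time indices decrease, so this expresses $X_t$ as a finite maximum. For $1\le s\le t$, the coefficients with which $Z_s$ appears are exactly the products in expression~\eqref{eq:weights} with $\tau=t-s$, so these terms have maximum $Y_t$. Every other term is one of the variables listed in $R$, from some time $s\le0$, multiplied by a product of total lag $t-s\ge t$ (with $\beta_0=1$ as the last factor for an $X_s$). By inequality~\eqref{eq:decay}, such a term is at most $\rho^{t-q}R$. This proves the claim.

Applying it at times $t$ and $t+\kappa$ gives
\[
0\le\Pr(Y_t\le u,\,Y_{t+\kappa}\le u)-\Pr(X_t\le u,\,X_{t+\kappa}\le u)\le\Pr(\rho^{t-q}R>u)\to0
\]
as $t\to\infty$. By stationarity, the second probability is $\Pr(X_0\le u,X_\kappa\le u)$. By expression~\eqref{eq:frechet}, with $\delta=t-s$, the first is
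\[
\exp\Big(-\frac{\gamma}{u}\sum_{\delta=-\kappa}^{t-1}\max\{\gamma_\delta,\gamma_{\delta+\kappa}\}\Big),
\]
which converges to the right-hand side of expression~\eqref{eq:pair}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:theta}}\label{sec:proof2}

\begin{proof}
Let $N_n=\beta_M\max\{Z_1,\ldots,Z_n\}$. For $n>q$,
\begin{equation}\label{eq:block}
N_{n-q}\le M_n\le\max\{N_n,R\}.
\end{equation}
The lower bound holds because $X_{s+J}\ge\beta_MZ_s$, where $J\le q$ is such that $\beta_J=\beta_M$. The upper bound follows by induction over $t=1,\ldots,n$: in recursion~\eqref{eq:model}, each $\beta_jZ_{t-j}$ is at most $\max\{N_n,R\}$, and so is each $\alpha_iX_{t-i}\le X_{t-i}$. Hence, by expression~\eqref{eq:frechet},
\[
\exp\Big(-\frac{\gamma\beta_M}{x}\Big)-\Pr(R>nx)\le\Pr(M_n\le nx)\le\exp\Big(-\frac{n-q}{n}\,\frac{\gamma\beta_M}{x}\Big).
\]
Both bounds tend to $\exp(-\gamma\beta_M/x)$. The margins are unit Fr\'echet, so $\theta=\gamma\beta_M$.
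\end{proof}

\subsection{Proof of Proposition~\ref{prop:chi}}\label{sec:proof3}

\begin{proof}
Let $c=\gamma\sum_{\delta\ge0}\min\{\gamma_\delta,\gamma_{\delta+\kappa}\}$, noting that the minima with $\delta<0$ vanish. As $\max\{a,b\}=a+b-\min\{a,b\}$, expressions~\eqref{eq:pair} and~\eqref{eq:gamma} give $\Pr(X_0\le u,X_\kappa\le u)=\exp\{-(2-c)/u\}$. By inclusion--exclusion,
\[
\frac{\Pr(X_0>u,\,X_\kappa>u)}{\Pr(X_0>u)}=2-\frac{1-\exp\{-(2-c)/u\}}{1-\exp(-1/u)}\to c\quad\text{as }u\to\infty.
\]
By stationarity, the left-hand side is unchanged when $\kappa$ is replaced by $-\kappa$.
\end{proof}

\subsection{Proof of Remark~\ref{rmk:D}}\label{sec:proofD}

\begin{proof}
By stationarity we may take $\max I=0$. Moving the time origin in inequality~\eqref{eq:single} to $-m<s$ shows that $X_s$ is within $\rho^{s+m-q}R_m$ of a function of $Z_{1-m},\ldots,Z_s$, where $R_m$ is the shifted version of $R$. This error tends to zero in probability as $m\to\infty$, because the $p+q$ variables in $R_m$ have marginal laws that do not depend on $m$. So $A$ is independent of $\{Z_t:t\ge1\}$, and hence of $B'=\{Y_t\le u\text{ for all }t\in K\}$. By inequality~\eqref{eq:single}, $B\subseteq B'$ and $E:=B'\setminus B\subseteq\{R>\rho^qu\}$. Therefore
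\[
|\Pr(A\cap B)-\Pr(A)\Pr(B)|=|\Pr(A\cap E)-\Pr(A)\Pr(E)|\le\Pr(R>\rho^qu),
\]
which does not depend on $I$ or $K$ and tends to zero as $u\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Inequality~\eqref{eq:block} explains why the autoregressive parameters enter $\theta$ only through $\gamma$. They prolong a flood, and so affect the marginal distribution, but they cannot raise its peak.

The proof of this inequality uses nothing about the autoregressive coefficients except that they lie in $[0,1]$. The limit $\Pr(M_n\le nx)\to\exp(-\gamma\beta_M/x)$ therefore holds, with the same proof, from any finite non-negative starting values and with each $\alpha_i$ replaced by a coefficient in $[0,1]$ that is seasonal, random or dependent on the flow. Such a process need be neither stationary nor max-stable, so the route through limit~\eqref{eq:windows} is not available for it. Its margins and pairwise dependence do change with the recession mechanism, and would have to be found separately for each model.

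\end{document}
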